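# Weakening the Openness Hypothesis for Generalized Bi-quasi-variational Inequalities

Claude

*Autonomous unpublished manuscript*

Let $X$ be a compact convex set in a Hausdorff locally convex space, $S$ an upper semi-continuous self-map of $X$ with closed convex values, and $M$ a monotone map. Shih and Tan solved the generalized bi-quasi-variational inequality for $(S,M,T)$, in Minty's form, assuming that the set $\Sigma$ on which the inequality fails is open. We show what remains true without this assumption. For metrizable $X$, under their other hypotheses, either a fixed point of $S$ solves the unconstrained inequality, or a connected subset of $X\setminus\Sigma$ leads from an unconstrained solution to the fixed point set. It therefore suffices that the components of $X\setminus\Sigma$ be closed. If $T$ is instead lower semi-continuous, the fixed point set is approached along a polygonal ray. In that case, when $X$ is finite-dimensional or $M$ has equicontinuous range, such rays characterize the sets that can lie between the fixed point set and $\Sigma$. Local versions of the alternatives hold without metrizability and imply both main theorems of Shih and Tan.

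## 1. Introduction

The scalar field $\Phi$ is $\mathbb R$ or $\mathbb C$, and $2^Y$ is the collection of non-empty subsets of a set $Y$. Let $X$ be a subset of a vector space $E$ which is paired with a vector space $F$ by a bilinear functional. Only real parts will matter, so $\langle f,x\rangle$ always stands for the *real part* of the pairing. For $S:X\to2^X$ and $M,T:X\to2^F$, put

$$g(y):=\sup_{x\in S(y)}\ \sup_{f\in M(x)}\ \inf_{w\in T(y)}\langle f-w,y-x\rangle,\qquad \Sigma:=\{y\in X:g(y)>0\}.$$

Define $\Sigma'$ in the same way with $M(y)$ in place of $M(x)$. A fixed point $\hat y\in S(\hat y)$ is a *solution* of the generalized bi-quasi-variational inequality (GBQVI) if $\hat y\notin\Sigma'$. We call it a *weak solution* if $\hat y\notin\Sigma$.

Shih and Tan [19, Theorem 1] found a weak solution when $X$ is compact convex in a locally convex space, $S$ and $T$ are suitable upper semi-continuous maps, $M$ is monotone, and

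(d) $\Sigma$ is open in $X$.

Their second main theorem verifies (d) when $S$ is continuous and $M$ is lower semi-continuous. The closest related results are of three kinds.

(i) Conditions of type (d) occur in Aubin [2] and Tian and Zhou [20]. They persist in the abstract and non-compact theorems stated by Cotrina, Hantoute, and Svensson [9, Theorems 2.2 and 3.5].

(ii) Chowdhury and Tarafdar [8] and Chowdhury and Cho [7] extend the GBQVI in another direction, to generalized monotone operators and non-compact domains.

(iii) Castellani and Giuli [6] and Cotrina and Svensson [10], among others, work with lower semi-continuous constraint maps.

Condition (d) cannot simply be deleted. We prove two alternatives that use neither (d) nor lower semi-continuity of $S$: if there is no weak solution, then $X\setminus\Sigma$ contains a connected branch (Theorem 1), and even a polygonal ray when $T$ is lower semi-continuous (Theorem 2). The branch or ray ends in any prescribed closed $G_\delta$ set that contains the fixed points and no unconstrained solution. For metrizable $X$, Theorem 3 gives a converse to the second alternative. As consequences, we weaken (d), locate solutions in every open set of non-zero index, and extend both main theorems of [19]. To our knowledge these alternatives and the converse are new. Compactness and local convexity are retained throughout.

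The scheme of proof of Theorem 1 comes from the continuation theorems of Browder [4], Mas-Colell [15], and Rabinowitz [18]. For earlier use of the fixed point index in variational inequalities see, e.g., [14].

## 2. Three Main Theorems

From now on $E$ is a Hausdorff locally convex space, $X\subset E$ is non-empty, compact, and convex, and $\langle f,\cdot\rangle$ is continuous on $X$ for every $f\in F$. Open sets, closures, and boundaries are taken relative to $X$.

Let $\mathcal A$ be the Banach space of continuous real affine functions on $X$, with the supremum norm. Each $f\in F$ determines an element of $\mathcal A$. For $a\in\mathcal A$ we write $\langle a,y-x\rangle:=a(y)-a(x)$. We use the following hypotheses.

(a) $S:X\to2^X$ is upper semi-continuous, with closed convex values.

(b) $M:X\to2^F$ is monotone: $\langle f-f',x-x'\rangle\ge0$ whenever $f\in M(x)$ and $f'\in M(x')$.

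(c) For each $x\in X$, the function $y\mapsto\sup_{w\in T(y)}\langle w,y-x\rangle$ is finite and upper semi-continuous.

(c′) $T$ is lower semi-continuous as a map into $\mathcal A$.

The assumptions on $T$ in [19] imply (c), by [19, Lemma 2]. Condition (c′) requires neither compact nor convex values. We call $M$ *hemicontinuous* if its restriction to each segment is lower semi-continuous for the topology of pointwise convergence on $E$.

The set of *unconstrained solutions* is

$$Y:=\{y\in X:\inf_{w\in T(y)}\langle f-w,y-x\rangle\le0\ \text{ for all }x\in X,\ f\in M(x)\}.$$

It is disjoint from $\Sigma$.

If $U$ is open and $\partial U$ misses the fixed point set $\operatorname{Fix}S$, the fixed point index $i(S,U)$ is defined; a direct construction is given in Section 3. We call $U$ *essential* if this index is non-zero. We call $(U,K)$ an *essential pair* if, in addition, $K$ is a closed $G_\delta$ set with $U\cap\operatorname{Fix}S\subset K\subset U$. The set $X$ is always essential, and if $X$ is metrizable then $(X,\operatorname{Fix}S)$ is an essential pair.

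A *continuum* is a compact connected set. A *polygonal ray* is a map $\gamma:[0,\infty)\to X$ which is affine on each interval $[n,n+1]$. Its *cluster set* is the non-empty compact set $\bigcap_{s\geq 0}\overline{\gamma([s,\infty))}$.

Finally, $\tau$ denotes a locally convex topology on $E$ which is at least as fine as the given one and has the same continuous linear functionals. It may be the given topology, or the norm topology when $E$ is a Banach space with its weak topology. Topological terms refer to $\tau$ only when this is stated.

**THEOREM 1.** *Assume* (a), (b), (c), *and let $(U,K)$ be an essential pair. Then either $K\cap Y\ne\emptyset$, or there is a continuum $C\subset\overline U$ such that*

(i) *$C$ meets both $K$ and $Y\cup\partial U$;*

(ii) *$C\setminus K$ is connected and dense in $C$;*

(iii) *$C\setminus K$ misses $\Sigma$, and also misses $\Sigma'$ if $M$ is hemicontinuous.*

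**THEOREM 2.** *Assume* (a), (b), (c′), *and let $(U,K)$ be an essential pair. Then either $K\cap Y\ne\emptyset$, or there is a polygonal ray in $U\setminus K$, with cluster set in $K$, on which $g<0$.*

*If $M(X)$ is $\tau$-equicontinuous on $X$, or if $X$ is finite-dimensional, the ray can be chosen outside the $\tau$-closure of $\Sigma$.*

**THEOREM 3.** *Let $X$ be metrizable and let $\Gamma$ be any subset of $X$. The following are equivalent.*

(i) *There exist $F,S,M,T$ satisfying* (a), (b), (c′), *with $M(X)$ $\tau$-equicontinuous on $X$, such that $\operatorname{Fix}S\subset\Gamma\subset\Sigma$.*

(ii) *Some polygonal ray lies outside the $\tau$-closure of $\Gamma$ and has its cluster set in $\Gamma$.*

*In* (i) *one may take $T\equiv0$ and $M$ single-valued. If $X$ is finite-dimensional, the equivalence also holds with equicontinuity omitted from* (i).

The inclusions in (i) imply that there is no weak solution. Theorem 3 thus lists exactly the sets that can witness unsolvability in this class. It does not say that every individual problem admitting such a ray is unsolvable.

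## 3. Five Lemmas

The first lemma is Minty's device [17].

**LEMMA 1.** *Let $M$ be hemicontinuous and $x,y\in X$. Suppose that $\inf_{w\in T(y)}\langle f-w,y-u\rangle\le0$ for all $u$ in the segment $(y,x]$ and all $f\in M(u)$. Then $\inf_{w\in T(y)}\langle f-w,y-x\rangle\le0$ for all $f\in M(y)$.*

*Proof.* This is [19, Lemma 4] for the constraint set $[y,x]$. ∎

Monotonicity gives $\Sigma\subset\Sigma'$. For hemicontinuous $M$, Lemma 1 shows that weak solutions are solutions and that $Y\cap\Sigma'=\emptyset$.

We shall use maps of the kind occurring in the Fan–Browder theorem [5]. A *preference* $Q$ assigns to each $y\in X$ a convex, possibly empty, set $Q(y)\subset X$ such that $y\notin Q(y)$ and each set $\{y:x\in Q(y)\}$ is open. The set $Q^0:=\{y:Q(y)=\emptyset\}$ is then closed. The pointwise intersection of two preferences is a preference.

The next lemma glues separating functionals as in [2, 19], using countably many of them.

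**LEMMA 2.** *Assume* (a). *Let $B\subset X\setminus\operatorname{Fix}S$ be $\sigma$-compact, and let $K$ be a closed set disjoint from $B$. There is a continuous $p:X\to\mathcal A$, vanishing on $K$, such that*

$$\inf_{x\in S(y)}\langle p(y),y-x\rangle>0\qquad(y\in B).$$

*Consequently $P(y):=\{x\in X:\langle p(y),y-x\rangle>0\}$ is a preference with $K\subset P^0$ and $S(y)\subset P(y)$ for $y\in B$.*

*Proof.* For $b\in B$, separation gives $a_b\in\mathcal A$ with $\|a_b\|\le1$ and $a_b(b)>\max_{S(b)}a_b$. By (a), we have $a_b(y)>\max_{S(y)}a_b$ on an open neighborhood $V_b$ of $b$, which we take disjoint from $K$. Choose a continuous $\beta_b:X\to[0,1]$, positive at $b$ and zero outside $V_b$. Countably many sets $\{\beta_{b_n}>0\}$ cover $B$. Put $p(y):=\sum_n2^{-n}\beta_{b_n}(y)a_{b_n}$. ∎

**LEMMA 3.** *Assume* (b). *Let $h:X\times X\to\mathbb R$ be upper semi-continuous in its first variable, convex in its second, and zero on the diagonal. Let $Q(y)$ consist of all finite convex combinations $x=\sum\lambda_ix_i$ of points of $X$ for which there are $f_i\in M(x_i)$ with*

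$$\sum\lambda_i\langle f_i,y-x_i\rangle>h(y,x).\tag{1}$$

*Then $Q$ is a preference.*

*Proof.* Convexity of $h(y,\cdot)$ makes $Q(y)$ convex. For fixed $\lambda_i,x_i,f_i$, inequality (1) holds on an open set of $y$. For $f\in M(y)$, the left side of (1) is at most $\langle f,y-x\rangle$ by (b), so (1) fails when $x=y$. ∎

**LEMMA 4.** *To each preference $Q$ and each open $U$ with $\partial U\cap Q^0=\emptyset$ one can assign an integer $i(Q,U)$ with the following properties.*

(i) *If $Q(y)\cap Q'(y)\neq\emptyset$ for all $y\in\partial U$, then $i(Q,U)=i(Q',U)$.*

(ii) *If $U_1,\dots,U_k$ are disjoint open subsets of $U$ covering $U\cap Q^0$, then $i(Q,U)=\sum_j i(Q,U_j)$. In particular, $i(Q,U)=0$ if $U\cap Q^0=\emptyset$.*

(iii) *If $U$ is non-empty and convex and $Q(y)\cap U\ne\emptyset$ for all $y\in\partial U$, then $i(Q,U)=1$.*

*Proof.* Let $B$ be a compact set disjoint from $Q^0$. Cover it by finitely many sets $\{y:x_j\in Q(y)\}$, and attach an arbitrary point $x_0$ to the open set $X\setminus B$. A subordinate partition of unity gives a continuous map $u=\sum\beta_jx_j$ of $X$ into a polytope $\Delta\subset X$, with $u(y)\in Q(y)$ on $B$.

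Take $B=\partial U$, and let $i(Q,U)$ be the classical fixed point index of $u|_\Delta$ on $U\cap\Delta$ (see [11]). By commutativity of that index, enlarging $\Delta$ does not change it. The linear homotopy between two choices of $u$ stays in $Q(y)$ on $\partial U$, so it has no fixed point there. Hence the definition is independent of the choices.

For (i), construct $u$ from $Q\cap Q'$. For (ii), take $B=\overline U\setminus\bigcup U_j$ and use additivity of the classical index. For (iii), choose all $x_j$ in $U$. Then $\Delta\subset U$, and a self-map of a polytope has total index $1$. ∎

If $\partial U\cap\operatorname{Fix}S=\emptyset$, we set $i(S,U):=i(P,U)$, where $P$ is any preference with $S(y)\subset P(y)$ on $\partial U$. Lemma 2 provides such a $P$, and by Lemma 4(i) the choice is immaterial. Lemma 4(iii) gives $i(S,X)=1$.

The last lemma is classical for metric spaces (cf. [13]).

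**LEMMA 5.** *Let $K,B$ be disjoint closed subsets of a compact Hausdorff space $W$. Either $W$ is the union of two disjoint closed sets containing $K$ and $B$ respectively, or there is a continuum $C\subset W$, meeting $K$ and $B$, in which $C\setminus(K\cup B)$ is connected and dense.*

*Proof.* We use the standard fact that the first case occurs whenever no continuum meets both sets [13]. Otherwise, Zorn's lemma gives a minimal continuum $C$ meeting both. Put $C_0:=C\setminus(K\cup B)$.

Suppose that $C_0$ is the disjoint union of non-empty relatively open sets $O_1,O_2$. By minimality and the same fact, $C\setminus O_j$ splits into disjoint closed sets $K_j\supset C\cap K$ and $B_j\supset C\cap B$. The sets $K_1\cap B_2$ and $K_2\cap B_1$ lie in $C\cap(K\cup B)$ and are therefore empty. Thus $K_1\cup K_2$ and $B_1\cup B_2$ disconnect $C$, which is impossible. So $C_0$ is connected.

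Its closure meets $K$, since otherwise $C\cap K$ would be open and closed in $C$. Likewise it meets $B$. Minimality gives $\overline{C_0}=C$. ∎

## 4. Proof of Theorem 1

The set $\overline U\setminus K$ is $\sigma$-compact and contains no fixed point. Let $p$ and $P$ be given by Lemma 2 for this set and $K$. We first prove a statement about an arbitrary preference $Q$.

(∗) *If $K\cap Q^0=\emptyset$, then*

$$W:=\{y\in\overline U:P(y)\cap Q(y)=\emptyset\}$$

*contains a continuum $C$, meeting $K$ and $Q^0\cup\partial U$, in which $C\setminus K$ is connected and dense.*

The set $W$ is compact and contains $K$ and $Q^0\cap\overline U$. Apply Lemma 5 to $K$ and $B:=W\cap(Q^0\cup\partial U)$.

Suppose that $W$ splits into disjoint closed sets $W_1\supset K$ and $W_2\supset B$. Then $W_1\subset U\setminus W_2$, so there is an open $V$ with $W_1\subset V\subset\overline V\subset U\setminus W_2$. We have

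$$U\cap P^0=K\subset V,\qquad \partial V\cap W=\emptyset,\qquad V\cap Q^0=\emptyset.$$

Lemma 4 now gives

$$i(S,U)=i(P,U)=i(P,V)=i(Q,V)=0,$$

contrary to hypothesis. Hence Lemma 5 yields a continuum $C$. The set $C\setminus K$ lies between the connected set $C\setminus(K\cup B)$ and its closure $C$. This proves (∗).

Now let $Q$ be given by Lemma 3 with $h(y,x):=\sup_{w\in T(y)}\langle w,y-x\rangle$. If $u\in X\setminus Q(y)$, then

$$\inf_{w\in T(y)}\langle f-w,y-u\rangle\le0\qquad\text{for all }f\in M(u).\tag{2}$$

In particular $Q^0\subset Y$. So if $K\cap Y=\emptyset$, statement (∗) gives a continuum satisfying (i) and (ii).

Let $y\in C\setminus K$ and $x\in S(y)$. The whole segment $(y,x]$ lies in $P(y)$ and therefore misses $Q(y)$. Thus (2) holds for every $u$ in this segment. Taking $u=x$ gives $y\notin\Sigma$. If $M$ is hemicontinuous, Lemma 1 gives $y\notin\Sigma'$. ∎

## 5. Proof of Theorem 2

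Michael's theorem [16] says that a lower semi-continuous map from a paracompact space to the non-empty closed convex subsets of a Banach space has a continuous selection. Apply it to the closed convex hull of $T(y)$ in $\mathcal A$. We get a continuous $t:X\to\mathcal A$ with

$$\inf_{w\in T(y)}\langle f-w,y-x\rangle\le\langle f-t(y),y-x\rangle\qquad(x,y\in X,\ f\in F).\tag{3}$$

Let $Q$ be given by Lemma 3 with $h(y,x):=\langle t(y),y-x\rangle$. By (3), $Q^0\subset Y$.

Assume $K\cap Y=\emptyset$, and choose an open $U_0\supset K$ with $\overline{U_0}\subset U\setminus Q^0$. By Lemmas 2 and 4(ii), $(U_0,K)$ is an essential pair. Let $p,P,W,C$ be as in (∗) for this pair, and put $Z:=C\setminus K$.

*Step 1. Each $z\in Z$ has a convex open neighborhood $N_z$ and a finite convex function $\psi_z$ on $X$ such that*

$$\psi_z<0\ \text{ on }W\cap N_z,\qquad g\le\psi_z\ \text{ on }N_z.\tag{4}$$

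Put $3\delta:=\inf_{x\in S(z)}\langle p(z),z-x\rangle>0$ and

$$H:=\{x\in X:\langle p(z),z-x\rangle>2\delta\}.$$

This is an open set containing $S(z)$. Since $z\notin Q^0$, we can choose $\bar x=\sum\lambda_ix_i\in Q(z)$ and $f_i\in M(x_i)$ as in (1). The function

$$\alpha(y):=\sum\lambda_i\langle f_i-t(y),y-x_i\rangle$$

is continuous, and $a:=\alpha(z)/2>0$. Fix $\theta\in(0,1)$ with $(1-\theta)\delta>2\theta\max_X\|p\|$. Take a convex open neighborhood $N_z$ so small that, for $y\in N_z$,

$$S(y)\subset H,\qquad \inf_{x\in H}\langle p(y),y-x\rangle\ge\delta,\qquad \alpha(y)\ge a,\qquad \|t(y)-t(z)\|\le\theta a/8.$$

Let $y\in W\cap N_z$, $x\in H$, and $f\in M(x)$. By the choice of $\theta$, the point $(1-\theta)x+\theta\bar x$ belongs to $P(y)$, and hence not to $Q(y)$. Therefore

$$(1-\theta)\langle f-t(y),y-x\rangle+\theta\alpha(y)\le0,$$

which gives

$$\langle f-t(y),y-x\rangle\le-\theta a.\tag{5}$$

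Define

$$\psi_z(y):=\frac{\theta a}4+\sup_{x\in H}\ \sup_{f\in M(x)}\langle f-t(z),y-x\rangle\qquad(y\in X).$$

This function is convex. It is finite because $\langle f,y-x\rangle\le\langle f',y-x\rangle$ for any fixed $f'\in M(y)$. For $y\in N_z$, replacing $t(z)$ by $t(y)$ changes each term of the supremum by at most $\theta a/4$. Hence (5) gives $\psi_z\le-\theta a/2$ on $W\cap N_z$. Also, (3) and $S(y)\subset H$ give $g\le\psi_z$ on $N_z$. This proves (4).

*Step 2. Construction of the ray.* Choose a continuous $d:X\to[0,1]$ with zero set $K$. Shrink each $N_z$ so that $N_z\subset U$ and $d(z)/2<d<2d(z)$ on $N_z$. The set

$$G_z:=\{y\in N_z:\psi_z(y)<0\}$$

is convex and contains $Z\cap N_z$, and $g<0$ on it.

For each $n\ge0$, cover the compact set $Z\cap\{2^{-n-1}\le d\le2^{-n}\}$ by finitely many $N_z$ with $z$ in that set. For every $\varepsilon>0$, only finitely many of the selected neighborhoods meet $\{d\ge\varepsilon\}$.

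Form a graph on the selected points, joining $z$ and $z'$ when $Z\cap N_z\cap N_{z'}\ne\emptyset$. This graph is locally finite. It is connected because $Z$ is connected, and infinite because $\inf_Zd=0$. By König's lemma it contains an infinite path $z_0,z_1,\dots$ with distinct vertices.

Choose $v_n\in Z\cap N_{z_n}\cap N_{z_{n+1}}$. Then $[v_n,v_{n+1}]\subset G_{z_{n+1}}$. The polygonal ray with $\gamma(n)=v_n$ thus lies in $U\setminus K$, and $g<0$ on it. Since $d(\gamma(s))\to0$, its cluster set lies in $K$.

*Step 3. The last assertion.* If $M(X)$ is $\tau$-equicontinuous on $X$, each $\psi_z$ is $\tau$-continuous. Then $G_z$ is $\tau$-open and misses $\Sigma$, as required.

If $X$ is finite-dimensional, fix a point $o$ in its relative interior $X^\circ$. Because the functions $\psi_z$ are finite and convex, a sufficiently small move of $v_n$ towards $o$ keeps it in $G_{z_n}\cap G_{z_{n+1}}$. The new segments lie in the sets $G_{z_{n+1}}\cap X^\circ$. These are open, since a finite convex function is continuous on $X^\circ$. ∎

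## 6. Proof of Theorem 3

If (i) holds, then $\operatorname{Fix}S$ misses $Y$. Theorem 2 for the pair $(X,\operatorname{Fix}S)$ gives (ii). In finite dimensions this argument needs no equicontinuity.

Conversely, let $\gamma$ be a ray as in (ii), with cluster set $L\subset\Gamma$. Put $y_*:=\gamma(0)$, $R_n:=\gamma([n,n+1])$, and $R:=\bigcup_{n\ge0}R_n$. Then $R\cap L=\emptyset$. We shall push a fixed point along the ray towards $L$, an idea going back to Klee [12], in such a way that a convex potential decreases at every point of $\Gamma$.

*Step 1. The operator.* Each $R_n$ is $\tau$-compact and misses the $\tau$-closure of $\Gamma$. We can therefore choose points $z_k\in R$, with $z_0=y_*$, and $\tau$-continuous seminorms $\|\cdot\|_k$ $(k\ge0)$ such that

$$\|y-z_k\|_k\ge2\quad(y\in\Gamma,\ k\geq 0),\qquad R\subset\bigcup_k\{z:\|z-z_k\|_k<1\}.$$

The set $X$ is weakly bounded, hence $\tau$-bounded. Choose $c_k>0$ with $\sum_k c_k\sup_{x\in X}\|x\|_k<\infty$.

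For $x\in X$, the Hahn–Banach theorem gives a linear functional $e_k(x)$, dominated by $\|\cdot\|_k$, with $\langle e_k(x),x-z_k\rangle=\|x-z_k\|_k$. It is $\tau$-continuous and thus continuous. Take $e_0(y_*)=0$, and set

$$\varphi(x):=\sum_kc_k\big(\|x-z_k\|_k-\langle e_k(y_*),x-z_k\rangle\big),\qquad M(x):=\sum_kc_k\big(e_k(x)-e_k(y_*)\big).$$

Both series converge uniformly on $X$. The second defines a linear functional on the span of $X$, which we extend linearly to $E$. Let $F$ be the space of linear functionals on $E$ that are continuous on $X$, and let $T\equiv0$. By construction,

$$\varphi(y)-\varphi(x)\ge\langle M(x),y-x\rangle\qquad(x,y\in X),\tag{6}$$

so $M$ is monotone. The estimate $|\langle M(x),y-y'\rangle|\le2\sum_k c_k\|y-y'\|_k$ shows that $M(X)$ is $\tau$-equicontinuous on $X$.

The summands of $\varphi$ are non-negative, convex, and lower semi-continuous. Also, $\varphi$ is continuous on each polytope, $\varphi(y_*)=0$, and $\varphi\ge2c_0$ on $\Gamma$. Fix $\Lambda\ge2c_0$ which bounds both $\varphi$ and all numbers $|\langle M(x),y-y'\rangle|$ with $x,y,y'\in X$. Convexity on the first segment, together with the bound $\varphi\le\Lambda$, gives

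$$\varphi(\gamma(s))\le\Lambda s\qquad(s\ge0).\tag{7}$$

Given $z\in R$, choose $k$ with $\|z-z_k\|_k<1$. Since $\varphi-c_k\|\cdot-z_k\|_k$ is lower semi-continuous,

$$\varphi(y)>\varphi(z)+c_k/2\qquad\text{for all }y\in\Gamma\text{ in some neighborhood of }z.\tag{8}$$

*Step 2. A map without fixed points outside $L$.* Fix a metric on $X$. Choose open sets $O_n\supset R_n$, lying within distance $1/(n+1)$ of $R_n$, with $\overline{O_n}\cap L=\emptyset$. Every compact subset of $X\setminus L$ meets only finitely many $O_n$. So there are increasing integers $m_n$ such that $m_n\ge k+1$ whenever $O_k$ meets $O_n$.

The polytopes $\Delta_n:=\operatorname{co}\gamma([0,m_n])$ increase with $n$. By Tietze's theorem there are continuous retractions $\pi_n:X\to\Delta_n$. The function $\varphi\circ\pi_n$ is continuous and equals $\varphi$ on $R_n$. By (8) and compactness, there are $\eta_n>0$ and an open $O_n'$, with $R_n\subset O_n'\subset O_n$, such that

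$$\varphi(\pi_n(y))\le\varphi(y)-\eta_n\qquad(y\in\Gamma\cap O_n').\tag{9}$$

Choose continuous $\chi_n:X\to[0,1]$, equal to $1$ on $R_n$ and to $0$ outside $O'_n$. Define

$$s(y):=\max_n\,(n+1)\chi_n(y),\qquad \omega_n(y):=\frac{\Lambda(n+1)}{\eta_n}\chi_n(y),\qquad \omega:=\sum_n\omega_n,$$

$$r(y):=\frac{\gamma(s(y))+\sum_n\omega_n(y)\pi_n(y)}{1+\omega(y)}.$$

These maps are continuous on $X\setminus L$. On $L$ we have $\omega=0$ and $r=y_*$.

Suppose that $r(y)=y$, that is,

$$\gamma(s(y))-y+\sum_{n\in I}\omega_n(y)\big(\pi_n(y)-y\big)=0,$$

where $I:=\{n:\chi_n(y)>0\}$ is finite. For $n\in I$ we have $s(y)\le m_n$, so $\gamma(s(y))\in\Delta_n$. If $n$ is the largest index in the sum, the equation expresses $y$ as a convex combination of points of $\Delta_n$. Hence $\pi_n(y)=y$, and that term can be deleted. Repeating this, we reach $y=\gamma(s(y))$. But then $y\in R_k$ for $k=\lfloor s(y)\rfloor$, so $s(y)\ge k+1$, a contradiction. Thus $r$ has no fixed point.

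For $y\in\Gamma$, inequality (7) gives $\varphi(\gamma(s(y)))\le\sum_n\omega_n(y)\eta_n$. By convexity and (9), it follows that $\varphi(r(y))\le\omega(y)\varphi(y)/(1+\omega(y))$. Therefore

$$\varphi(y)-\varphi(r(y))\ge\frac{2c_0}{1+\omega(y)}\qquad(y\in\Gamma).\tag{10}$$

*Step 3. The constraint map.* Put

$$\kappa(y):=\frac{c_0}{\Lambda(1+\omega(y))}\in(0,\tfrac12],\qquad \xi(y):=y+\kappa(y)\big(r(y)-y\big).$$

Let $S(y):=\{\xi(y)\}$ for $y\notin L$, and $S(y):=X$ for $y\in L$. Then (a) holds and $\operatorname{Fix}S=L\subset\Gamma$.

Let $y\in\Gamma$ and $x:=\xi(y)\in S(y)$. By (6), $\varphi(x)\ge\varphi(y)-\kappa(y)\Lambda$. Using (6) again and then (10), we obtain

$$\langle M(x),x-r(y)\rangle\ge\varphi(x)-\varphi(r(y))\ge\frac{c_0}{1+\omega(y)}>0.$$

The vector $y-x$ is a positive multiple of $x-r(y)$. Hence $\langle M(x),y-x\rangle>0$, and $y\in\Sigma$. So $\Gamma\subset\Sigma$. ∎

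## 7. Consequences of Theorem 1

A *branch ending in* $\Sigma$ is a connected set $Z\subset X\setminus\Sigma$ such that $\overline Z\setminus Z$ is a non-empty compact subset of $\Sigma$.

**THEOREM 4.** *Assume* (a), (b), (c), *and*

(d₀) *no branch ends in $\Sigma$, and at least one of $\Sigma$, $\operatorname{Fix}S$ is a $G_\delta$ set.*

*Then every essential open set, in particular $X$, contains a weak solution. If $M$ is hemicontinuous, this point is a solution, and* (d₀) *may be imposed on $\Sigma'$ instead of $\Sigma$.*

*Proof.* Let $U$ be essential, and suppose that the compact set $D:=U\cap\operatorname{Fix}S$ lies in $\Sigma$. There is a closed $G_\delta$ set $K$ with $D\subset K\subset U\cap\Sigma$. Indeed, if $\operatorname{Fix}S$ is a $G_\delta$ set, take $K=D$. Otherwise write $U\cap\Sigma=\bigcap V_n$ with $V_n$ open, and intersect zero sets lying between $D$ and $V_n$.

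Since $K\cap Y=\emptyset$, Theorem 1 gives a branch $C\setminus K$ ending in $\Sigma$, a contradiction. For hemicontinuous $M$, the same argument applies to $\Sigma'$, and Lemma 1 shows that weak solutions are solutions. ∎

The second half of (d₀) is automatic for metrizable $X$. The first half holds whenever *every component of $X\setminus\Sigma$ is closed in $X$*. Condition (d) implies both halves, so Theorem 4 contains Theorems 1 and 2 of [19]. As in [19], local convexity is not needed when $S\equiv X$, since no separation is then performed.

Statement (∗) holds for every preference $Q$. The same argument therefore replaces openness by (d₀), for the set $\{y:S(y)\cap Q(y)\neq\emptyset\}$, in the abstract result [9, Theorem 2.2].

Unlike (d), the branch condition allows infinitely many pieces to be pasted together. This leads to the following extension of [19, Theorem 2], which is the case $X_0=X$.

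**THEOREM 5.** *Give $F$ the topology of uniform convergence on compact subsets of $E$. Let $O_1,O_2,\dots$ be disjoint open subsets of $X$, and put $X_0:=X\setminus\bigcup O_n$ and $X_n:=\overline{O_n}$ for $n\geq1$. Assume* (a), (b), *and suppose that*

(i) *$T$ is upper semi-continuous with compact values, and $M$ is hemicontinuous;*

(ii) *the restrictions of $S$ and $M$ to each $X_n$, $n\ge0$, are lower semi-continuous.*

*Then every essential open set contains a solution.*

*Proof.* The pairing is jointly continuous on $F\times X$. By (i), the function $(f,x,y)\mapsto\inf_{w\in T(y)}\langle f-w,y-x\rangle$ is finite and lower semi-continuous; in particular (c) holds. By (ii), its supremum over $f\in M(y)$ and $x\in S(y)$ is lower semi-continuous on each $X_n$. So every $X_n\setminus\Sigma'$ is compact, and $\Sigma'$ is a $G_\delta$ set.

Suppose that a branch $Z$ ends in $\Sigma'$. The sets $L:=\overline Z\setminus Z$ and $B:=Z\cap X_0=\overline Z\cap(X_0\setminus\Sigma')$ are compact and disjoint. There is a continuum $C\subset\overline Z$, meeting $L$, in which $C\setminus(L\cup B)$ is connected and dense. To get it, take $C=\overline Z$ if $B=\emptyset$, and use Lemma 5 otherwise.

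This dense connected set lies in $Z\setminus X_0$, hence in a single $O_n\setminus\Sigma'$. Thus $C\subset X_n\setminus\Sigma'$, although $C$ meets $L\subset\Sigma'$. So no branch ends in $\Sigma'$, and Theorem 4 applies. ∎

For example, let $X$ be the unit ball of real $\ell^2$ with the weak topology, let $F=\ell^2$, and put

$$M(x):=\sum_n(x_n-\tfrac34)^+e_n,\qquad O_n:=\{x\in X:x_n>\tfrac34\}.$$

Theorem 5 solves the GBQVI for every continuous $S$ with closed convex values and every $T$ as in (i). Yet $M$ is not lower semi-continuous at $0$, since $\|M(e_n)\|=1/4$, so [19, Theorem 2] does not apply.

Condition (d) can fail here as well. Take $T\equiv\{0.1e_1\}$ and

$$S(y):=\Big\{0.1e_1+\sum_{n\ge2}\min\{0.9,\ 18(y_n-\tfrac34)^+\}e_n\Big\}.$$

Then $g(0)=0.01$, while $g(0.8e_n)=-0.005$ for all $n\ge2$.

The local form of Theorem 4 also counts solutions, by the argument familiar from Amann's three fixed point theorem [1].

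**THEOREM 6.** *Assume* (a), (b), (c), (d₀). *Let $U_1,\dots,U_k$, $k\ge2$, be disjoint non-empty convex open subsets of $X$ with $S(y)\subset U_j$ for all $y\in\partial U_j$. Then there are at least $k+1$ weak solutions.*

*Proof.* No fixed point lies on $B:=\bigcup\partial U_j$. Apply Lemma 4 to a preference containing $S$ on $B$. Each $U_j$ has index $1$, and $X\setminus\bigcup\overline{U_j}$ has index $1-k\ne0$. Now use Theorem 4. ∎

## 8. Consequences of Theorem 2

**THEOREM 7.** *Let $X$ be metrizable, and assume* (a), (b), (c′). *Suppose that one of the following holds.*

(i) *Every maximal polygonally connected subset of $X\setminus\Sigma$ is closed in $X$.*

(ii) *$X$ is finite-dimensional or $M(X)$ is $\tau$-equicontinuous on $X$, and each point of $\Sigma\cap\operatorname{Fix}S$ has a neighborhood contained in the $\tau$-closure of $\Sigma$.*

*Then every essential open set contains a weak solution, which is a solution if $M$ is hemicontinuous.*

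*Proof.* Suppose that $U$ is essential and $K:=U\cap\operatorname{Fix}S\subset\Sigma$. Theorem 2 gives a ray in $X\setminus\Sigma$ with cluster set in $K$. This contradicts (i). Under (ii), the ray can be chosen outside the $\tau$-closure of $\Sigma$, yet it enters every neighborhood of some point of $K$. This is again a contradiction. ∎

Consider, for instance, a weakly compact convex set in a separable Banach space, a monotone $M$ with bounded range in the dual, and $T$ satisfying (c′). Weak openness of $\Sigma$ may then be replaced by norm density of $\Sigma$ in a weak neighborhood of each of its points.

We close by showing that Theorems 2 and 7 fail for upper semi-continuous $T$, and that the continuum in Theorem 1 cannot in general be an arc. Let $X=[-1,1]\times[0,1]$, with points $y=(a,b)$, and let $F=\mathbb R^2$.

By a theorem of Bing [3], any two disjoint closed subsets of a metric continuum are separated by a closed set all of whose subcontinua are indecomposable. Such a set contains no arc. Choose one, $Z$, so that $X\setminus Z$ is the union of disjoint open sets $O_+\supset\{a\le-\frac12\}$ and $O_-\supset\{a\ge\frac12\}$. Put $L:=Z\cap\{b=1\}$ and $M\equiv0$, and define

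$$S(y):=\begin{cases}\{(\pm1,1)\},&y\in O_\pm,\\ [-1,1]\times\{1\},&y\in Z\setminus L,\\ X,&y\in L,\end{cases}\qquad T(y):=\begin{cases}\{(\pm1,-\frac14)\},&y\in O_\pm,\\ [-1,1]\times\{-\frac14\},&y\in Z.\end{cases}$$

Both maps are upper semi-continuous with compact convex values, and $\operatorname{Fix}S=L$. On $O_\pm$ we have $g(y)=1\mp a-(1-b)/4>0$. On $Z\setminus L$, the choice $w=(0,-\frac14)$ shows that $g<0$. On $L$, the choice $x=(a,0)$ shows that $g\ge\frac14$. Hence there is no weak solution, although $\Sigma$ is dense and $X\setminus\Sigma=Z\setminus L$ contains no arc.
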